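# Instrument Learning at the Cost of One Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou and Zhu learn instruments for nonlinear instrumental variable (IV) regression by running a black-box regression on $m$ draws from a Gaussian process prior. To reach error $\epsilon$, their analysis needs polynomially many fits, each accurate to $\epsilon$. We determine how far this can be relaxed. For every list of accuracies $\xi_1\le\dots\le\xi_m$, we find the minimax error of a first stage learned in one round, up to constants. The $j$-th fit may be about $\sqrt j$ times less accurate than the target, and no more. The optimum is attained by fitting draws twice and using the differences as features. Fitting each draw once can be polynomially worse. For any learner with rate $n^{-a}$, $a<1/2$, the original IV rate is retained while each observation enters at most two scalar regressions. For the IV error itself, we give a lower bound that covers sequential procedures and matches our first-stage term up to $\sqrt{\log m}$.

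## 1 Introduction

IV regression recovers a causal function $f_0$ from the restriction
$$\mathbb E(\mathbf y-f_0(\mathbf x)\mid \mathbf z)=0, \tag{1}$$
where $\mathbf x$ is a treatment, $\mathbf y$ an outcome and $\mathbf z$ an instrument. When $\mathbf z$ is high-dimensional, much of the work lies in finding functions of $\mathbf z$ against which to test (1).

Wang, Zhou and Zhu [1] reduce this task to ordinary regression. They draw $m$ functions $F_j$ from a Gaussian process (GP) prior, regress each $F_j(\mathbf x)$ on $\mathbf z$, and use the fits as instruments. If every fit has error $\xi$ and the first-stage singular values decay as $i^{-\alpha}$, their Theorem 4.1 approximates the ideal first stage with error $\tilde{\mathcal O}(\xi+m^{-\alpha})$. Error $\epsilon$ thus takes about $\epsilon^{-1/\alpha}$ fits at full accuracy. Their Appendix C.4 replaces $\xi$ by $\xi/\sqrt m$ in an average-case bound, and suggests that the worst-case analysis is loose.

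We ask how accurate each fit has to be. Given accuracies $\xi_1\le\dots\le\xi_m$, we show that the best worst-case error achievable in one round is, up to constants,
$$\epsilon_{\rm O}:=\min_{0\le k\le m}\Big(\sum_{j\le k}\frac{\xi_j^2}{j^2}+(k+1)^{-2\alpha}\Big)^{1/2}. \tag{2}$$
With equal accuracies, the bound of [1] is therefore sharp up to logarithms. But equal accuracies are wasteful. The later fits can use so little data that all $m$ training sets together are only a constant factor larger than the first.

This gain requires a change of design. We also find the exact rates for independent draws, fitted jointly or separately, and both carry a polynomial overhead. The remedy is to refit each draw on *less* data and subtract the two fits, as in multilevel Monte Carlo [2, 3].

Section 2 defines the model and Section 3 presents the main inequality. Sections 4 and 5 treat kernel learning and IV regression. Section 6 discusses earlier work.

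## 2 Notations and Setup

**Notations.** $\|\cdot\|_2$ is the norm of $L_2(P(dz))$, and $P_U$ is the orthogonal projection onto $U$. We write $Af:=\mathbb E(f(\mathbf x)\mid\mathbf z=\cdot)$. Constants in $\lesssim$ and $\asymp$ depend only on the exponents $\alpha,a,b$.

**Problem Setup.** We work in the kernel scheme of [1].

**Assumption 2.1 (NPIV).** *(i)* $\mathcal H$ is a separable reproducing kernel Hilbert space (RKHS) with $k_x(x,x)\le1$. *(ii)* Equation (1) holds, with $\|f_0\|_{\mathcal H}\le1$ and $|\mathbf y|\le1$. *(iii)* The singular values of $A:\mathcal H\to L_2(P(dz))$ satisfy $s_i(A)\le i^{-\alpha}$, where $\alpha>1/2$. *(iv)* We observe $n_1$ pairs $(z,x)$ and, independently, $n_2$ triples $(z,x,y)$, each sample i.i.d.

In the notation of [1], $\alpha=(\bar b+1)/2$. Their ideal first stage is the RKHS $\mathcal I$ with unit ball $\{Ah:\|h\|_{\mathcal H}\le1\}$. The error of a learned space $\tilde{\mathcal I}$ is
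$$\mathrm{err}(\tilde{\mathcal I}):=\sup_{\|g\|_{\mathcal I}\le1}\inf_{\tilde g\in\tilde{\mathcal I}}\|g-\tilde g\|_2=\sup\{\|A^*u\|_{\mathcal H}:u\perp\tilde{\mathcal I},\ \|u\|_2\le1\}.$$

**Assumption 2.2 (regression oracle).** For each tolerance $\xi>0$ there is a random map $\mathsf R_\xi$ from functions of $x$ to functions of $z$. For an independent $F\sim\mathcal{GP}(0,k_x)$,
$$\mathbb E\|\mathsf R_\xi F-AF\|_2^2\le\xi^2 .$$
The maps may share training data, and are independent of the $n_2$ triples.

This is the oracle of [1, Assumption 4.2], indexed by accuracy instead of sample size.

**Budgets and Protocols.** A *budget* is a list $0<\xi_1\le\dots\le\xi_m$. Call $j$ submits a label function of $x$, at any tolerance no smaller than $\xi_j$. We set $\xi_0=0$, and $\xi_j=\infty$ for $j>m$. There are four protocols.

- **(J) Joint.** The labels are i.i.d. prior draws $F_j$, answered by one vector-valued regression. Each answer $\hat g_j$ may depend on all labels, subject to $\mathbb E\|\hat g_j-AF_j\|_2^2\le\xi_j^2$.
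- **(I) Independent.** The labels are i.i.d. prior draws, answered by separate calls at tolerances fixed in advance.
- **(O) One round.** Labels and tolerances are arbitrary, but are chosen before any answer is seen.
- **(S) Sequential.** Each call may also depend on earlier answers.

Protocols (J) and (I) correspond to the two versions of Algorithm 1 in [1].

A procedure may process the data and the fitted functions in any way. It returns an estimate $\hat f$, or a space $\tilde{\mathcal I}$ of dimension at most $q$, where $q\ge m$ is fixed but arbitrary. Minimax risks take the supremum over all distributions and oracles allowed above. Our lower bounds use a scalar treatment and a fixed Sobolev-type kernel.

**Assumption 2.3 (lower bounds only).** On $[0,1]$, $k_x(x,x')=\sum_{i\ge1}\lambda_i\varphi_i(x)\varphi_i(x')$, with $\varphi_i(x)=\sqrt2\cos(\pi ix)$, $\lambda_i\propto i^{-(b+1)}$ and $\sum_i\lambda_i=1/2$. Here $b>0$ and $\alpha\ge(b+3)/2$.

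In the parametrization $\bar b=b+2p$ of [1], the last condition reads $p\ge1$.

## 3 From Sketching to Multilevel Averaging

Suppose a weak feature of $\mathbf z$ is visible only to a few accurate fits. In those fits it is mixed with many other small components. Cheap fits of other draws cannot cancel these components. A cheap fit of the *same* draw cancels whatever the two fits have in common.

One could use such differences to estimate the covariance $AA^*$. However, a covariance error $\delta$ only guarantees an approximation error of order $\sqrt\delta$. We use first absolute moments instead, through the identity $\mathbb E|\langle u,AF\rangle|=\sqrt{2/\pi}\,\|A^*u\|$.

**Lemma 3.1 (proof in Appendix A.2).** Let $A:\mathcal H\to\mathbb H$ be a Hilbert–Schmidt map into a separable Hilbert space, with $\|A\|\le1$. Let $G=\sum_i\gamma_iAe_i$, for an orthonormal basis $(e_i)$ and i.i.d. standard normal $\gamma_i$. Let $X_0,\dots,X_L$ be jointly distributed with $G$, with $\mathbb E\|X_l-G\|^2\le\zeta_l^2$.

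Put $\Delta_l=X_l-X_{l+1}$ for $l<L$, and $\Delta_L=X_L$. Let $\Delta_{li}$, $i\le k_l$, be copies of $\Delta_l$, independent over all $(l,i)$. Then there is a random variable $\eta\ge0$ such that
$$\|A^*u\|\le4\sum_{l=0}^L\frac1{k_l}\sum_{i\le k_l}|\langle u,\Delta_{li}\rangle|+\eta\|u\|\qquad\text{for all }u\in\mathbb H. \tag{3}$$
For every integer $0\le d\le k_L/64$,
$$\mathbb E\eta\lesssim\zeta_0+\sqrt V+\Big(\frac1{k_L}\sum_{i>d}\|Ae_i\|^2\Big)^{1/2}+\mathbf 1_{d>0}\,e^{-k_L/128},$$
where $V:=\sum_{l<L}(\zeta_l+\zeta_{l+1})^2/k_l+\zeta_L^2/k_L$.

The fits $X_l$ may be biased and nonlinear in the labels. Only the finest error $\zeta_0$ is paid in full.

## 4 Black-Box Kernel Learning under a Budget

> **Algorithm 1** Instrument learning with paired fits.
>
> **Require:** tolerances $\zeta_0\le\dots\le\zeta_L$.
> 1. For $l=0,\dots,L$ and $i\le2^l$, draw $F_{li}\sim\mathcal{GP}(0,k_x)$ independently.
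> 2. Set $\Delta_{li}=\mathsf R_{\zeta_l}F_{li}-\mathsf R_{\zeta_{l+1}}F_{li}$ for $l<L$, and $\Delta_{Li}=\mathsf R_{\zeta_L}F_{Li}$.
> 3. **Return** the RKHS $\tilde{\mathcal I}$ with kernel $\sum_l(L+1-l)^2\,2^{-l}\sum_i\Delta_{li}(z)\Delta_{li}(z')$.

**Theorem 4.1 (proof in Appendix B.1).** Under Assumptions 2.1 and 2.2, there is a random variable $\eta$ with
$$\mathbb E\eta\lesssim\Big(\sum_{l=0}^L2^{-l}\zeta_l^2\Big)^{1/2}+2^{-\alpha L} \tag{4}$$
such that every $g\in\mathcal I$ has an approximation $\tilde g\in\tilde{\mathcal I}$ satisfying
$$\|\tilde g\|_{\tilde{\mathcal I}}\le6\|g\|_{\mathcal I},\qquad\|\tilde g-g\|_2\le\eta\|g\|_{\mathcal I}.$$
Without Assumption 2.1 *(iii)*, the same holds with $\alpha=1/2$.

Our main result shows that this is optimal, and identifies what the original design can achieve. With all minima over $\{0,\dots,m\}$, define
$$\epsilon_{\rm J}:=\min_k\{\xi_k+(k+1)^{-\alpha}\},\qquad \tau:=\min_l\{\xi_l+(l+1)^{1/2-\alpha}\},\qquad \epsilon_{\rm I}:=\min_k\Big\{\xi_k+\frac{\tau}{\sqrt{k+1}}\Big\}.$$

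**Theorem 4.2 (proof in Appendices B.2–B.3).** Under Assumptions 2.1–2.3, for every budget and all $n_1,n_2$, the minimax value of $\mathbb E\,\mathrm{err}(\tilde{\mathcal I})$ is
$$\asymp\epsilon_{\rm J}\ \text{ under (J)},\qquad\asymp\epsilon_{\rm I}\ \text{ under (I)},\qquad\asymp\epsilon_{\rm O}\ \text{ under (O)}.$$
The upper bounds do not need Assumption 2.3.

**Example 4.1 (the three rates differ).** Let $m\ge2$, $\epsilon=m^{-\alpha}$ and $\xi_j=\sqrt j\,\epsilon$. Then
$$\epsilon_{\rm J}\asymp m^{\alpha/(2\alpha+1)}\epsilon,\qquad\epsilon_{\rm I}\asymp m^{1/4}\epsilon,\qquad\epsilon_{\rm O}\asymp\sqrt{\log m}\;\epsilon .$$

Now suppose the learner has error $n^{-a}$ when trained on $n$ observations. Define the *training cost* of a budget as $\sum_j\xi_j^{-1/a}$, the total size of its training sets.

**Corollary 4.3 (proof in Appendix B.4).** In the setting of Theorem 4.2, let $0<a\le1/2$. As $\epsilon\to0$, the least training cost that guarantees error $\epsilon$ is of order $\epsilon^{-1/a}$, the cost of one fit, times the following overhead.

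| Protocol | Overhead |
|---|---|
| (J) | $\epsilon^{-1/\alpha}$ |
| (I) | $\epsilon^{-\rho}$, where $1/\rho=\alpha+(2\alpha-1)/(4a)$ |
| (O), $a=1/2$ | $\log^2(1/\epsilon)$ |
| (O), $a<1/2$ | $1$ |

**Example 4.2 (imbalanced tasks).** As in [1], the prior draws can be read as tasks in multi-task learning. Let task $j\le n$ have about $n/j$ labels, with $a<1/2$. Fitting each task once gives $\epsilon_{\rm I}$, which exceeds $n^{-a}$ by a power of $n$. Paired fits on subsamples of the same data give $\epsilon_{\rm O}\asymp n^{-a}$. Here the gain is statistical.

## 5 Results for IV Regression

Let $\Pi$ project $\mathbb R^{n_2}$ onto $\{(g(z_i))_i:g\in\tilde{\mathcal I}\}$. We use the two-stage least squares estimator
$$\hat f\in\arg\min_{\|f\|_{\mathcal H}\le1}\big\|\Pi\,(y_i-f(x_i))_{i\le n_2}\big\|,$$
a constrained version of the kernelized estimators in [1, 4].

**Theorem 5.1 (proof in Appendix C.1).** Under Assumptions 2.1 and 2.2, with $\tilde{\mathcal I}$ from Algorithm 1,
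$$\mathbb E\|A(\hat f-f_0)\|_2\lesssim\Big(\sum_l2^{-l}\zeta_l^2\Big)^{1/2}+2^{-\alpha L}+\sqrt{2^L/n_2}.$$
In particular, every budget admits error $\lesssim\epsilon_{\rm O}+n_2^{-\alpha/(2\alpha+1)}$.

**Corollary 5.2 (proof in Appendix C.2).** Let $n_1=n_2=n$. Suppose a learner meets Assumption 2.2 with $\xi=N^{-a}$ when trained on $N$ pairs, where $0<a<1/2$. Then
$$\mathbb E\|A(\hat f-f_0)\|_2\lesssim n^{-a}+n^{-\alpha/(2\alpha+1)}$$
is attainable with each pair given at most one label and entering at most two fits. The procedure does not depend on $a$.

This rate is at least as fast as that of [1, Proposition 5.1], where each pair receives polynomially many labels. The saving concerns training; the learned features must still be evaluated on the second sample.

**Theorem 5.3 (proof in Appendix C.3).** Under Assumptions 2.1–2.3, for every budget and all $n_1,n_2$, the minimax value of $\mathbb E\|A(\hat f-f_0)\|_2$ under (S) is
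$$\gtrsim\epsilon_{\rm S}:=\max_{j\ge1}\min\{\xi_j/\sqrt j,\ j^{-\alpha}\}\ \ge\ \epsilon_{\rm O}/\sqrt{2+\log m}.$$
Under (J) it is $\gtrsim\epsilon_{\rm J}$.

Error $\epsilon$ therefore requires $\xi_j\lesssim\sqrt j\,\epsilon$ for all $j\lesssim\epsilon^{-1/\alpha}$, however the labels are chosen and however large the second sample is. In particular, order $\epsilon^{-1/\alpha}$ fits are necessary.

**Limitations.** The lower bounds describe what follows from oracle accuracy alone. Their latent dimension grows with $1/\epsilon$, and a particular learner or a smooth low-dimensional latent model may allow more. We have not closed the $\sqrt{\log m}$ gap for IV error. The separation between (I) and (O) is proved for first-stage error only. Theorem 5.3 does not cover calls that regress the outcome itself.

## 6 Related Work

**Nonparametric IV.** The closest work is [1], from which we take the ideal first stage, the prior draws and the oracle. The minimax lower bounds in [5, 6, 7] hold with a known operator, so they do not constrain first-stage fitting. Upper bounds in both sample sizes for specific learners appear in [6, 7, 8]. Judging procedures by the accuracy of their black boxes alone follows the structure-agnostic framework of [9]; see also [10]. We know of no earlier IV bounds for fits of unequal accuracy.

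**Sketching and Multilevel Methods.** With exact fits, the method of [1] is a randomized range finder [11], and its error is the radius of a random section of an ellipsoid [12]. The telescoping differences, and the form of the variance in (4), come from multilevel Monte Carlo [2, 3]. There they estimate a mean. Here their span must approximate an entire ellipsoid. Lemma 3.1 combines them with the symmetrization and contraction proof of the $M^*$ bound [13]. The query lower bounds in [14, 15] concern exact matrix–vector products. Inexact Krylov methods [16] also relax later products, but do so sequentially as a residual shrinks.

# Appendix

## A Background and Technical Lemmas

### A.1 Known Results

**Contraction** [17, Lemma 5]. For bounded functions $c,t_1,\dots,t_N$ on a common set, 1-Lipschitz maps $\phi_i$, and independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_u\Big\{c(u)+\sum_i\varepsilon_i\phi_i(t_i(u))\Big\}\le\mathbb E\sup_u\Big\{c(u)+\sum_i\varepsilon_it_i(u)\Big\}.$$

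**Gaussian facts.** The norm $\chi_d$ of a standard normal vector in $\mathbb R^d$ satisfies $\mathbb P(\chi_d>\sqrt d+t)\le e^{-t^2/2}$. A $p\times r$ standard normal matrix with $p>r+1$ satisfies $\mathbb E(\Gamma^\top\Gamma)^{-1}=I/(p-r-1)$.

### A.2 Proof for Lemma 3.1

Let $\hat\Psi(u)=\sum_lk_l^{-1}\sum_i|\langle u,\Delta_{li}\rangle|$ and $\Psi=\mathbb E\hat\Psi$. Since $G=(G-X_0)+\sum_l\Delta_l$ and $\sqrt{2/\pi}>3/4$,
$$\tfrac34\|A^*u\|\le\mathbb E|\langle u,G\rangle|\le\zeta_0\|u\|+\Psi(u).$$
Define
$$Z:=\sup_{\|u\|\le1}\{\Psi(u)-\hat\Psi(u)-\tfrac12\|A^*u\|\}\ge0 .$$
By homogeneity, (3) holds with $\eta=4(\zeta_0+Z)$.

We symmetrize all levels together, then apply contraction:
$$\mathbb EZ\le\mathbb E\sup_{\|u\|\le1}\Big\{2\sum_{l,i}\frac{\varepsilon_{li}}{k_l}|\langle u,\Delta_{li}\rangle|-\tfrac12\|A^*u\|\Big\}\le\mathbb E\sup_{\|u\|\le1}\{2\langle u,S\rangle-\tfrac12\|A^*u\|\},$$
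where $S=\sum_{l,i}\varepsilon_{li}\Delta_{li}/k_l$.

Write $k=k_L$, and extend each $\Delta_{Li}$ to a copy $(G_i,\Delta_{Li})$ of $(G,X_L)$. Then $S=S'+k^{-1}\sum_i\varepsilon_{Li}G_i$. The signs make the summands of $S'$ uncorrelated, so $\mathbb E\|S'\|^2\le V$. The second term has the law of $G/\sqrt k$. For $\|u\|\le1$,
$$\langle u,G\rangle\le\chi_d\|A^*u\|+\Big\|\sum_{i>d}\gamma_iAe_i\Big\|,\qquad\|A^*u\|\le1 .$$
Hence
$$\mathbb EZ\le2\sqrt V+2\Big(\frac1k\sum_{i>d}\|Ae_i\|^2\Big)^{1/2}+\mathbb E\Big(\frac{2\chi_d}{\sqrt k}-\frac12\Big)_+ .$$
The last term vanishes if $d=0$. Otherwise $\sqrt d\le\sqrt k/8$, so it is at most $2k^{-1/2}\int_{\sqrt k/8}^\infty e^{-t^2/2}dt\lesssim e^{-k/128}$. ∎

### A.3 Hard Instances

Work under Assumption 2.3. Fix $B\in\mathbb R^{N\times D}$, a vector $\theta\in\mathbb R^D$ with $\|\theta\|\le1$, and orthogonal $N\times N$ matrices $O_1,\dots,O_M$. Let $\mathbf z=(t,\omega)$ be uniform on $\{1,\dots,M\}\times\sqrt N\,\mathbb S^{N-1}$, and set
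$$\Phi(z)=O_t\omega,\qquad\psi(x)=\big(\varphi_i(x)/\sqrt{\lambda_i}\big)_{i\le D}.$$
Given $\mathbf z=z$, let $(\mathbf x,\mathbf y)$ have density
$$1+\langle\Phi(z),B(\psi(x)+y\theta)\rangle \tag{5}$$
with respect to the uniform law on $[0,1]\times\{\pm1\}$.

For $f\in L_2[0,1]$ put $v(f)=\int f\psi$. Then
$$Af=\int f+\langle\Phi,Bv(f)\rangle,\qquad\|\langle\Phi,w\rangle\|_2=\|w\|.$$
Elements of $\mathcal H$ and prior draws integrate to zero, and $v(F)\sim\mathcal N(0,I_D)$. The map $v$ sends the first $D$ basis functions $\sqrt{\lambda_i}\varphi_i$ of $\mathcal H$ to the coordinate vectors $\delta_i$, and the others to zero. Thus $A$ has the singular values of $B$, and (1) holds for $f_0=\sum_i\theta_i\sqrt{\lambda_i}\varphi_i$.

**Lemma A.1.** There is $c_0>0$, depending only on $\alpha,b$, with the following property. Let $N,D\le4K$ and $B=B'+\beta\delta_1\delta_1^\top$, where $\|B'\|\le c_0K^{-\alpha}$ and $|\beta|\le c_0K^{-1/2}$. Then (5) is a density and Assumption 2.1 holds.

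*Proof.* We have $\|\psi(x)\|\le\sqrt{2D/\lambda_D}\lesssim K^{(b+2)/2}$. The inner product in (5) is therefore at most a constant times $c_0K^{(b+3)/2-\alpha}+c_0\le2c_0$ in absolute value. Also $s_1(B)\le2c_0$, and $s_i(B)\le c_0K^{-\alpha}$ for $2\le i\le4K$. Take $c_0$ small. ∎

Below, the $O_t$ are i.i.d. Haar distributed and independent of $(B,\theta)$. A lower bound on the average risk then bounds the worst case. Every oracle we construct answers call $j$ with $\langle\Phi,w_j\rangle$, where $w_j$ is computed from $B$, $\theta$ and the submitted labels and tolerances. Write $U=\mathrm{span}(w_j)$.

Let $n=n_1+n_2$, and take $M\ge n^2+2(n+q)$. The $n$ sampled indices $t_i$ are distinct with probability at least $1/2$, whatever the parameters. We condition on this event in all lower bounds, which costs a factor of two.

**Lemma A.2.** *(i)* The data are independent of $(B,\theta)$.

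*(ii)* In protocols (J), (I) and (O), every procedure has $\mathbb E\,\mathrm{err}(\tilde{\mathcal I})\ge\frac12\mathbb E\|(I-P_U)B\|$.

*(iii)* Fix $B$, and suppose each $w_j$ is a function of the data, earlier answers and independent randomness. At any time, the likelihood of everything observed depends on $\theta$ only through $P_UB\theta$, where $U$ is the span so far.

*Proof.* *(i)* Relative to uniformly distributed data, the likelihood is
$$\prod_{i\le n}\big(1+\langle O_{t_i}\omega_i,B(\psi(x_i)+y_i\theta)\rangle\big), \tag{6}$$
with $y_i=0$ for the pairs. The $O_{t_i}$ are independent and centered, so (6) averages to one.

*(ii)* Condition on $B$, $\theta$, the data, the procedure's randomness, the sampled $O_{t_i}$, and $P_UO_t$ for all $t$. These determine the answers, and hence $\tilde{\mathcal I}$. The unsampled $O_t$ remain independent, and each law is invariant under $O_t\mapsto(2P_U-I)O_t$.

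Choose a unit vector $v$ maximizing the norm of $w=(I-P_U)Bv$. The function $g=\langle\Phi,Bv\rangle$ lies in the unit ball of $\mathcal I$. It equals a fixed function plus $\sum_tg_t$, summed over unsampled $t$. Here $g_t$ is $\langle O_t\omega,w\rangle$ on fibre $t$ and zero elsewhere.

The $g_t$ are independent, symmetric and orthogonal, with $\|g_t\|_2^2=\|w\|^2/M$. Let $P$ project onto $\tilde{\mathcal I}$. Bessel's inequality gives
$$\mathbb E\Big\|P\sum_tg_t\Big\|_2^2=\sum_t\mathbb E\|Pg_t\|_2^2\le q\|w\|^2/M.$$
So $R:=\|(I-P)\sum_tg_t\|_2$ satisfies $\mathbb ER^2\ge(1-(n+q)/M)\|w\|^2\ge\|w\|^2/2$. Since $R\le\|w\|$, we get $\mathbb ER\ge\|w\|/2$. Symmetry and the triangle inequality give $\mathbb E\|(I-P)g\|_2\ge\mathbb ER$.

*(iii)* Consider the reference law in which the data are uniform and independent of the $O_t$. An answer reveals exactly $(O_t^\top w_j)_t$. By induction over calls, given the observations, the $O_t$ are independent and uniform subject to the values $P_UO_t$. Their conditional means are $P_UO_t$. The likelihood of the observations is the conditional expectation of (6), which replaces each $O_{t_i}$ by $P_UO_{t_i}$. ∎

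## B Deferred Proofs: Kernel Learning

### B.1 Proof for Theorem 4.1

Condition on the oracle maps. Apply Lemma 3.1 with $G=AF$, $X_l=\mathsf R_{\zeta_l}F$, $k_l=2^l$ and $d=\lfloor2^L/64\rfloor$. Take $e_1,\dots,e_d$ to be the leading right singular vectors of $A$, so that
$$\sum_{i>d}\|Ae_i\|_2^2\lesssim2^{L(1-2\alpha)}.$$
The conditional mean square errors have expectations at most $\zeta_l^2$, and Jensen's inequality gives (4). Without singular value decay, take $d=0$ and use $\|A\|_{\rm HS}^2\le\mathbb Ek_x(\mathbf x,\mathbf x)\le1$.

The right side of (3) is the support function of the closed convex set
$$\Big\{\sum_{l,i}c_{li}2^{-l}\Delta_{li}+r:\ |c_{li}|\le4,\ \|r\|_2\le\eta\Big\}.$$
The left side is the support function of the unit ball of $\mathcal I$. By separation, that ball lies in this set. The sum over $(l,i)$ has squared $\tilde{\mathcal I}$-norm at most $16\sum_l(L+1-l)^{-2}<36$. ∎

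### B.2 Proof for Theorem 4.2: Upper Bounds

**Protocol (O).** Fix $k\le m$. If $k<6$, return the zero space, whose error is at most $1\lesssim(k+1)^{-\alpha}$. Otherwise let $L$ be maximal with $6\cdot2^L\le k$.

Algorithm 1 makes $3\cdot2^l-2$ calls at tolerances $\zeta_0,\dots,\zeta_l$. So the choice $\zeta_l=\xi_{3\cdot2^l-2}$ respects the budget. By monotonicity,
$$2^{-l}\zeta_l^2\le6\sum_{3\cdot2^l\le j<6\cdot2^l}\xi_j^2/j^2 .$$
These ranges are disjoint subsets of $\{1,\dots,k\}$, and $2^L>k/12$. Now (4) gives the $k$-th expression in (2), using at most $k$ features.

**Protocol (J).** Apply Lemma 3.1 with $L=0$ and $X_0=G$ to $r$ exact targets $G_j=AF_j$. For $u$ orthogonal to their fits $\hat g_j$, it gives
$$\|A^*u\|\le4\Big(\frac1r\sum_{j}\langle u,G_j-\hat g_j\rangle^2\Big)^{1/2}+\eta\|u\|_2,\qquad\mathbb E\eta\lesssim r^{-\alpha}. \tag{7}$$
This needs no independence between the fits. The first $r=k$ calls give error $\lesssim\xi_k+k^{-\alpha}$. The case $k=0$ is trivial.

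**Protocol (I).** Let $l$ and $k$ attain the minima defining $\tau$ and $\epsilon_{\rm I}$. Run the $r=\lfloor l/2\rfloor$ even calls $j\le l$ at tolerance $\xi_l$. Let $P$ project onto the span of their answers, and put $A'=(I-P)A$.

Square (7), and sum over an orthonormal basis of $A'\,\mathrm{span}(e_1,\dots,e_r)$, where the $e_i$ are leading right singular vectors of $A$. Adding the remaining columns gives
$$\|A'\|_{\rm HS}^2\le\frac{32}r\sum_j\|G_j-\hat g_j\|_2^2+2r\eta^2+\sum_{i>r}i^{-2\alpha}.$$
Taking square roots and expectations, $\mathbb E\|A'\|_{\rm HS}\lesssim\tau$. This also holds if $r=0$, since then $\tau\gtrsim1$.

If $k=0$ we are done. Otherwise run the odd calls $j\le k$ at tolerance $\xi_k$. Conditionally on the oracle and the even draws, apply Lemma 3.1 to $A'$, with $L=d=0$ and $X_0=(I-P)\mathsf R_{\xi_k}F$. For $u$ orthogonal to all answers, $A^*u=A'^*u$ and the sum in (3) vanishes. The expected error is therefore $\lesssim\xi_k+\tau/\sqrt k$. ∎

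### B.3 Proof for Theorem 4.2: Lower Bounds

By Lemma A.2 *(ii)*, it suffices to bound $\mathbb E\|(I-P_U)B\|$ from below. Let $v_j$ be the image of the $j$-th label under $v(\cdot)$. The constant $c\in(0,1/4]$ is taken small enough for Lemma A.1.

**Protocol (O).** Let $K=2^L$ be the least power of two with $K^{-\alpha}\le\epsilon_{\rm O}/2$. Since $\epsilon_{\rm O}\le1$, we have $\epsilon_{\rm O}\asymp K^{-\alpha}$. For this construction only, set $\xi_j=\max\{\xi_m,K\}$ for $j>m$. Then
$$\sum_{j\le K}\xi_j^2/j^2\ge\tfrac34\epsilon_{\rm O}^2 .$$
This follows from (2) if $K\le m$, and from the term $j=K$ otherwise.

For $0\le l\le L$ put $\bar\sigma_l^2=2^{-l-1}(\xi_{2^l}^2-\xi_{2^{l-1}}^2)$, with $\xi_{1/2}:=0$. Summation by parts gives
$$\sum_l\bar\sigma_l^2\ge\frac14\sum_l2^{-l}\xi_{2^l}^2\ge\frac14\sum_{j\le K}\frac{\xi_j^2}{j^2}\ge\frac3{16}\epsilon_{\rm O}^2 .$$
Choose $0\le\sigma_l\le\bar\sigma_l$ with $\sum_l\sigma_l^2=c^2\epsilon_{\rm O}^2$.

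Let $Q$ be a Haar orthogonal matrix of order $D=2K$, and let $Q_l$ be its first $2^{l+1}$ rows. Form $B$ by stacking the blocks $\sigma_lQ_l$, and set $\theta=0$. Then $N<4K$ and $\|B\|\le c\epsilon_{\rm O}$, so Lemma A.1 applies.

At tolerance $\xi$, the oracle takes $Bv_j$ and zeroes every block $l$ with $\xi_{2^l}\le\xi$. On a prior draw, its mean square error is the sum of $2^{l+1}\sigma_l^2$ over these blocks. By telescoping, this is at most $\xi^2$.

Only calls $j<2^l$ can see block $l$. Hence $U\subseteq\bigoplus_lU_l$, where
$$U_l=\mathrm{span}\{Q_lv_j:j<2^l,\ j\le m\}\subseteq\mathbb R^{2^{l+1}}.$$
By Lemma A.2 *(i)*, the $v_j$ are independent of $Q$. So $U_l$ has a rotation-invariant law and less than half the ambient dimension, which gives $\mathbb E\,\mathrm{dist}(\delta_1,U_l)^2\ge1/2$.

The unit vector $v=Q^\top\delta_1$ satisfies $Q_lv=\delta_1$ for every $l$. Therefore
$$\mathbb E\,\mathrm{dist}(Bv,U)^2\ge\sum_l\sigma_l^2\,\mathbb E\,\mathrm{dist}(\delta_1,U_l)^2\ge c^2\epsilon_{\rm O}^2/2 .$$
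The distance is at most $c\epsilon_{\rm O}$, so its mean is at least $c\epsilon_{\rm O}/2$.

**Protocol (I).** Note that $\epsilon_{\rm I}\le\tau\le1$. Let $K$ be the least integer with $K^{1/2-\alpha}\le\tau/2$, and let $k=\lceil4\tau^2/\epsilon_{\rm I}^2\rceil$. The definitions give
$$\tau\asymp K^{1/2-\alpha},\qquad\xi_K\ge\tau/2,\qquad\xi_k\ge\epsilon_{\rm I}/2 .$$
Take $\theta=0$ and $B=\mathrm{diag}(\beta,\sigma I_{2K})$, with $\beta=c\epsilon_{\rm I}$ and $\sigma=c\tau/\sqrt K$. Lemma A.1 applies, since $\tau\lesssim K^{-1/2}$.

The oracle returns zero if $\xi\ge\tau/2$. It zeroes the first coordinate of $Bv_j$ if $\epsilon_{\rm I}/2\le\xi<\tau/2$, and returns $Bv_j$ otherwise. This is valid because $\beta^2+2K\sigma^2\le\tau^2/4$ and $\beta\le\epsilon_{\rm I}/2$.

There are $r<K$ nonzero answers. They are the columns of $\binom{\beta\gamma^\top}{\sigma\Gamma}$, where $\Gamma$ is a $2K\times r$ standard normal matrix. The independent vector $\gamma$ has fewer than $k$ standard normal entries, and zeros elsewhere. The vector
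$$u=\big(1,\ -(\beta/\sigma)\Gamma(\Gamma^\top\Gamma)^{-1}\gamma\big)$$
is orthogonal to $U$; if $r=0$, take $u=\delta_1$. Moreover,
$$\mathbb E\|u\|^2\le1+\frac{K\epsilon_{\rm I}^2}{\tau^2}\cdot\frac{k-1}{2K-r-1}\le5 .$$
So $\mathbb E\,\mathrm{dist}(B\delta_1,U)\ge\mathbb E(\beta/\|u\|)\ge c\epsilon_{\rm I}/\sqrt5$.

**Protocol (J).** Let $K$ be the least integer with $K^{-\alpha}\le\epsilon_{\rm J}/2$. Then $\epsilon_{\rm J}\asymp K^{-\alpha}$ and $\xi_K\ge\epsilon_{\rm J}/2$. Take $B=\sigma I_{2K}$ with $\sigma=c\epsilon_{\rm J}$, and let $\theta$ be uniform on the unit sphere.

Let $W$ be the span of the $v_j$ with $j<K$, and let $u$ be the unit vector along $(I-P_W)\theta$. The oracle returns $w_j=\sigma(I-uu^\top)v_j$. This is exact for $j<K$. For $j\ge K$ its mean square error is $\sigma^2\le\xi_j^2$, because $v_j$ is independent of $u$. Since $u\perp U$, we have $\|(I-P_U)B\|=\sigma$. ∎

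### B.4 Proof for Corollary 4.3

By Theorem 4.2, it suffices to minimize the cost subject to the relevant formula being $\lesssim\epsilon$.

For (J), this holds exactly when order $\epsilon^{-1/\alpha}$ calls have tolerance $\lesssim\epsilon$.

For (I), put $\tau_0=\epsilon^{1-\rho/2}$. If $\tau\ge\tau_0$, order $(\tau_0/\epsilon)^2$ calls need tolerance $\lesssim\epsilon$. If $\tau<\tau_0$, order $\tau_0^{-2/(2\alpha-1)}$ calls need tolerance at most $\tau_0$. Each group costs order $\epsilon^{-1/a-\rho}$, and the two groups together suffice.

For (O), we need $\sum_{j\le k}\xi_j^2/j^2\lesssim\epsilon^2$ for some $k\gtrsim\epsilon^{-1/\alpha}$. The first call alone costs $\gtrsim\epsilon^{-1/a}$. If $a<1/2$, the budget $\xi_j=\epsilon j^{\nu}$ with $a<\nu<1/2$ attains this. If $a=1/2$, Cauchy–Schwarz gives
$$\Big(\sum_{j\le k}\frac1j\Big)^2\le\sum_{j\le k}\frac{\xi_j^2}{j^2}\sum_{j\le k}\xi_j^{-2}.$$
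Equality holds for $\xi_j\propto\sqrt j$. ∎

## C Deferred Proofs: IV Regression

### C.1 Proof for Theorem 5.1

Write $n=n_2$, and let $\|\cdot\|_n$ be the empirical norm on the triples. Let $r=2^{L+1}$, which bounds the rank of $\Pi$. Put $h=\hat f-f_0$, so that $\|h\|_{\mathcal H}\le2$.

*(Step 1: approximation.)* Repeat Appendix B.1 conditionally on the $z_i$, with $\mathbb H$ the empirical $L_2$ space and the same basis $(e_i)$. The operator norm of $A$ is still at most one. Squared empirical norms average to their population values, so Jensen's inequality applies as before. We obtain $\|(I-\Pi)Ah\|_n\le2\eta$, where $\eta$ satisfies (4).

*(Step 2: noise.)* Condition on the first stage and the $z_i$. The residuals $y_i-f_0(x_i)$ are independent, centered and bounded by 2. Optimality of $\hat f$ gives
$$\mathbb E\|\Pi h(X)\|_n\le2\,\mathbb E\|\Pi(Y-f_0(X))\|_n\le4\sqrt{r/n}.$$
Since $\sum_te_t(x)^2\le1$, we also have
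$$\mathbb E\sup_{\|f\|_{\mathcal H}\le1}\|\Pi(f(X)-Af)\|_n^2\le\frac1n\sum_i\Pi_{ii}\sum_t\mathrm{Var}(e_t(\mathbf x)\mid z_i)\le\frac rn .$$
Together with Step 1, these give $\mathbb E\|Ah\|_n\le2\,\mathbb E\eta+6\sqrt{r/n}$.

*(Step 3: population norm.)* Write $Af(z)=\langle f,\mu_z\rangle_{\mathcal H}$, where $\|\mu_z\|_{\mathcal H}\le1$. Let $\Sigma=\mathbb E\,\mu_{\mathbf z}\otimes\mu_{\mathbf z}=A^*A$, with empirical version $\hat\Sigma$. Set $\lambda=2^{-2\alpha L}$ and $T=\|(\Sigma+\lambda)^{-1/2}(\Sigma-\hat\Sigma)\|_{\rm HS}$. Then
$$\mathbb ET^2\le n^{-1}\,\mathrm{Tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\lesssim2^L/n .$$
The quantity $s^2=\|Ah\|_2^2+\lambda\|h\|_{\mathcal H}^2$ satisfies $s^2\le\|Ah\|_n^2+4\lambda+2Ts$. So $s\le\|Ah\|_n+2\sqrt\lambda+2T$, which proves the first claim.

For the second claim, use the schedule of Appendix B.2, with the minimizer $k$ of (2) capped at $\lceil n^{1/(2\alpha+1)}\rceil$. ∎

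### C.2 Proof for Corollary 5.2

Take $2^L\asymp n^{1/(2\alpha+1)}$. Give each draw at level $l$ its own block of
$$N_l=\Big\lfloor\frac{n}{2^{l+1}(l+1)^2}\Big\rfloor$$
pairs. We may assume that $n$ is large enough for $N_L\ge1$. The blocks can be disjoint, since $\sum_l2^lN_l\le n$. Fit the draw on its block and, if $l<L$, on the first $N_{l+1}$ pairs of that block.

Let $X_l$ be the fit of one draw on the first $N_l$ pairs of one sample. The features are independent copies of the resulting $\Delta_l$. So Appendices B.1 and C.1 apply without conditioning on the training data. Finally,
$$\sum_l2^{-l}N_l^{-2a}\lesssim n^{-2a}\sum_l2^{-(1-2a)l}(l+1)^{4a}\lesssim n^{-2a}.\qquad∎$$

### C.3 Proof for Theorem 5.3

**Protocol (S).** Let $K$ attain the maximum defining $\epsilon_{\rm S}$. Take $B=\sigma I_{2K}$ with $\sigma=c\epsilon_{\rm S}$, and let $\theta$ be uniform on the unit sphere. Lemma A.1 applies. The oracle returns zero if $\xi\ge\xi_K$, and $Bv_j$ otherwise. This is valid because $2K\sigma^2\le\xi_K^2$.

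At most $K-1$ answers are nonzero. Grant further exact answers until their span has dimension $K$. Let $\theta_j$ be the component of $\theta$ orthogonal to the first $j$ independent directions revealed.

By Lemma A.2 *(iii)*, given the observations at that time, the law of $\theta_j$ is rotation invariant in a space of dimension $2K-j$. The next direction is chosen from those observations, so
$$\mathbb E\|\theta_{j+1}\|^2=\Big(1-\frac1{2K-j}\Big)\mathbb E\|\theta_j\|^2 .$$
Thus $\mathbb E\|\theta_K\|\ge\mathbb E\|\theta_K\|^2=1/2$. The final posterior is invariant under changing the sign of $\theta_K$. Hence
$$\mathbb E\|A(\hat f-f_0)\|_2\ge\sigma\,\mathbb E\|v(\hat f)-\theta\|\ge\sigma\,\mathbb E\|\theta_K\|\ge\sigma/2 .$$

To compare $\epsilon_{\rm S}$ with $\epsilon_{\rm O}$, let $k$ count the indices $j$ with $j^{-\alpha}>\epsilon_{\rm S}$. Each such index has $\xi_j\le\sqrt j\,\epsilon_{\rm S}$, so $k\le m$. Substituting this $k$ in (2) gives $\epsilon_{\rm O}^2\le(2+\log m)\epsilon_{\rm S}^2$.

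**Protocol (J).** Use the instance for (J) in Appendix B.3, and condition on the prior draws. The reflection $\theta\mapsto(2P_W-I)\theta$ preserves the uniform law, every $w_j$, and $P_UB\theta$. By Lemma A.2 *(iii)*, applied to these fixed $w_j$, it also preserves the law of the observations. The risk is therefore at least $\sigma\,\mathbb E\|(I-P_W)\theta\|\ge c\epsilon_{\rm J}/2$. ∎
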